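# Ergodicity of event-chain Monte Carlo up to a deterministic drift: a short proof for soft and dilute hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-chain Monte Carlo moves one of $N$ spheres at a time, rightwards or upwards, in a periodic square of side $L$. Monemvassitis, Guillin and Michel stated that this process, with Poisson refreshment, is ergodic for soft spheres and, under a density condition, for hard spheres. In the total-variation sense of their proof the statement is false, because the sum of all coordinates advances deterministically. We give a short proof of a corrected statement. For all their soft-sphere systems, and for hard spheres of diameter $d$ with $Nd<L$, the law approaches equilibrium conditioned on that sum, exponentially fast and uniformly in the initial state. For hard spheres under the original density condition we obtain less: convergence from almost every state of one connected component, which misses only an exponentially small part of the equilibrium mass. Whether other components exist is left open.

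## I. Introduction

Sphere systems have served as a test of Markov-chain sampling since its beginnings [1]. Event-chain Monte Carlo (ECMC) [2,3] replaces rejected moves by transfers of motion from one sphere to another. Monemvassitis, Guillin and Michel [4] described it as a piecewise deterministic Markov process, and their main theorem asserts that it is ergodic.

Their argument, the only one we know for this process, joins arbitrary configurations through a case analysis and an inductive expansion. It then uses a submersion lemma, Harris recurrence and an irreducible skeleton chain to apply [5, Theorem 6.1], whose conclusion is convergence in total variation.

We show that this conclusion fails for every choice of parameters, so the theorem cannot be proved in that sense. The obstruction is a drift of the centre of mass. Once the drift is accounted for, one explicit sequence of $3N-1$ moves and Doeblin's argument give uniform exponential convergence, and hence convergence of time averages from every state. This covers all soft-sphere systems of [4], and hard spheres with $Nd<L$.

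The density condition of [4] also allows $Nd\ge L$. **In that range we fall short of the full corrected statement.** We prove it only almost everywhere on one component of the configuration space, of mass at least $1-\frac52\frac Ld(\frac45)^{L/d}$. Ergodicity in any sense requires that there be no other component, and the argument for this in [4] has a gap.

Several ideas are borrowed. Our sequence of moves is a variant of the one proposed in [4, Section V.C] as a step towards uniform ergodicity. The invariance proof uses the pair symmetry of [3] and the exchange of labels used in one dimension by Lei and Krauth [6]. Describing horizontal moves by linear constraints follows Kapfer and Krauth [7]. For spheres in a box, connectivity at radii of order $1/N$ is proved in [8,9].

Section II defines the process and its drift. Section III establishes invariance, and Section IV states and proves the convergence results. No result of [4] is used.

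## II. The event-chain process for soft and hard spheres

### A. Sphere systems

A configuration is a point $x=(x_1,\dots,x_N)\in(\mathbb R/L\mathbb Z)^{2N}$, with $x_i=(a_i,b_i)$. Writing $|\cdot|$ for periodic distances, set
$$\Omega=\{x:\ |x_i-x_j|>d\text{ for }i\ne j\},\qquad U(x)=\sum_{i<j}u(|x_i-x_j|).$$
The equilibrium law $\pi$ has density proportional to $e^{-U}$ on $\Omega$.

For **soft spheres**, $d=0$. The potential is $u(r)=(\sigma/r)^\gamma-(\sigma/r_c)^\gamma$ for $r\le r_c$ and zero beyond, where $\sigma,\gamma>0$ and $0<r_c\le L/2$. For **hard spheres**, $0<d<L/2$ and $u=0$.

### B. Dynamics

A velocity $v=(e,i)\in\mathcal V=\{(1,0),(0,1)\}\times\{1,\dots,N\}$ moves the *active* sphere $i$ at unit speed along $e$. It changes in two ways.

* **Refreshment.** At the times of a Poisson process of rate $\lambda_r>0$, the velocity is redrawn uniformly in $\mathcal V$.
* **Lifting.** The velocity $(e,i)$ becomes $(e,j)$. For soft spheres this happens at rate $\lambda^e_{ij}(x)=\langle\nabla_{x_i}u(|x_i-x_j|),e\rangle_+$. For hard spheres it happens when $j$ blocks $i$, with ties broken uniformly.

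Hard-sphere states may contain contacts. Unlike [4], we do not count a tangential contact as a collision. This affects only a null set of initial states.

Since the interactions are repulsive, a lifting always passes the motion to a sphere whose nearest image is strictly ahead of the active one.

We write $P_t$ for the transition kernel of $Z_t=(X_t,V_t)$, and $\mu$ for the product of $\pi$ with the uniform law on $\mathcal V$. The total variation distance is $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

### C. The drift

Let $S(x)=\sum_i(a_i+b_i)\in\mathbb R/L\mathbb Z$. At each moment exactly one coordinate increases, at unit speed, so
$$S(X_t)=S(X_0)+t.\tag{1}$$

Put $\xi=\frac1{2N}(1,\dots,1)\in\mathbb R^{2N}$. The rigid translation $x\mapsto x+s\xi$ adds $s$ to $S$. It commutes with the dynamics, and it preserves $\mu$ and each connected component of $\Omega$.

Hence $S$ is uniform under $\mu$. The conditional laws $\mu_s$ on the *slices* $\{S=s\}$, with density proportional to $e^{-U}\mathbf 1_\Omega$, are translates of one another. For a component $C$, we write $\mu^C$ and $\mu_s^C$ for these laws conditioned on $x\in C$.

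## III. Invariant distributions

**Lemma 1.** *The process almost surely has finitely many jumps in bounded time, from every state if $Nd<L$, and from $\mu$-almost every state in general. For all $s$ and all $t\ge0$,*
$$\mu P_t=\mu,\qquad \mu_sP_t=\mu_{s+t}.$$
*For hard spheres, the same identities hold for $\mu^C$ and $\mu^C_s$, for each component $C$.*

*Proof.* Refreshments occur at independent times and preserve $\mu$ and $\mu^C$. In steps (i)–(iii) we may therefore omit them and take $e$ horizontal.

**(i) Finitely many liftings.** Follow the abscissa of the active sphere in $\mathbb R$. It grows at unit speed and jumps forward at each lifting. Within any $N$ consecutive liftings, some sphere stops and then restarts from the same place. Over that stretch,
$$\text{elapsed time}+\text{sum of at most $N$ jumps}\in\{L,2L,\dots\}.\tag{2}$$

For hard spheres each jump is at most $d$, so the elapsed time is at least $L-Nd$.

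For soft spheres, either the elapsed time is at least $L/2$ or some jump is at least $L/2N$. Jumps of that size occur at a bounded rate, so liftings cannot accumulate. Two centres never meet, since the integrated lifting rate diverges as they approach.

**(ii) Soft spheres.** Consider a trajectory on $[0,t]$ with successive active spheres $i_0,\dots,i_n$ and lifting times $t_1<\dots<t_n$. Let $i(s)$ be the sphere active at time $s$. Under $\mu$, its density in $(X_0,t_1,\dots,t_n)$ is proportional to
$$e^{-U(X_0)}\exp\Big(-\int_0^t\sum_{j\ne i(s)}\lambda^e_{i(s)j}(X_s)\,ds\Big)\prod_{k=1}^n\lambda^e_{i_{k-1}i_k}(X_{t_k}).$$
We have
$$\lambda^e_{ij}=\lambda^{-e}_{ji},\qquad \sum_{j\ne i}(\lambda^e_{ij}-\lambda^{-e}_{ij})=\langle\nabla_{x_i}U,e\rangle.$$
So this density equals that of the reversed trajectory for the dynamics along $-e$. For fixed labels and times, $X_0\mapsto X_t$ is a translation. Summing over trajectories, and applying (i) to $-e$, shows that $\mu$ is invariant.

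**(iii) Hard spheres.** Fix the ordinates, with $|b_i-b_j|\neq d$ for all pairs. When $|b_i-b_j|<d$, contact means $a_j-a_i=\pm h_{ij}$, where $h_{ij}=(d^2-|b_i-b_j|^2)^{1/2}$. Let $H$ be the countable subgroup of $\mathbb R/L\mathbb Z$ generated by the $h_{ij}$.

A lifting exchanges the roles of two spheres whose abscissae agree modulo $H$. The classes modulo $H$ occupied by the $N-1$ resting spheres therefore never change. For almost every initial state they are distinct, so there is never more than one contact.

The elapsed time in (2) is then positive. It also lies in a fixed locally finite set, so it is bounded below and liftings do not accumulate. Near a configuration with a single contact, $\Omega$ is one side of a smooth hypersurface. Hence the trajectory does not change component.

A collision of $i$ with $j$ replaces the free motion $(a_i+t,\,a_j)$ by $(a_j-h_{ij},\,a_i+t+h_{ij})$. On each of countably many measurable pieces, the time-$t$ map is thus a permutation of coordinates followed by a translation. It is injective off a null set, because the dynamics along $-e$ undoes it. It therefore preserves $\mu$ and each $\mu^C$.

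**(iv) Slices.** By (1), $\mu_sP_t$ is carried by $\{S=s+t\}$. Since $\mu P_t=\mu$, uniqueness of conditional laws gives $\mu_sP_t=\mu_{s+t}$ for almost every $s$. Translation extends this to every $s$. The same argument applies to $\mu^C$. ∎

## IV. Ergodicity up to the drift

### A. Results and outline of the proofs

Theorem 1 of [4] asserts ergodicity under the condition
$$\exists\,\epsilon>0,\qquad 3N\le\Big\lfloor\frac L{2d+\epsilon}\Big\rfloor\Big\lfloor\frac L{\sqrt3\,(d+\epsilon)}\Big\rfloor,\tag{3}$$
which always holds for soft spheres.

**Proposition 1.** *For every state $z$ from which the process is defined, $\|P_t(z,\cdot)-\mu\|=1$ for all $t\ge0$.*

*Proof.* By (1), $P_t(z,\cdot)$ is carried by a single slice, and every slice is $\mu$-null. ∎

The error in [4] is in step (v) of the proof of its Lemma 1. Differences of coordinate vectors are said there to span $\mathbb R^{2N}$, but they all lie in the hyperplane where the coordinates sum to zero.

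When $Nd<L$, the drift is the only obstruction.

**Theorem 1.** *Consider soft spheres, or hard spheres with $Nd<L$, and let $T=3NL$. There is $c\in(0,1)$ such that, for every state $z=(x,v)$ and every $t\ge0$,*
$$\|P_t(z,\cdot)-\mu_{S(x)+t}\|\le(1-c)^{\lfloor t/T\rfloor},\tag{4}$$
$$\Big\|\frac1L\int_t^{t+L}P_s(z,\cdot)\,ds-\mu\Big\|\le(1-c)^{\lfloor t/T\rfloor}.\tag{5}$$
*The law $\mu$ is the only invariant probability measure. For every bounded measurable $f$ and every initial state, $\frac1t\int_0^tf(Z_s)\,ds\to\mu(f)$ almost surely.*

If $f$ is invariant under rigid translations, then $\mu_s(f)=\mu(f)$ for all $s$. For such observables, (4) gives $P_tf\to\mu(f)$ without averaging.

**Theorem 2.** *For hard spheres satisfying (3), $\Omega$ has a component $C$ that contains every configuration with all pair distances above $2d$, and*
$$\pi(C)\ge1-\frac52\,\frac Ld\Big(\frac45\Big)^{L/d}.\tag{6}$$
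*For $\mu$-almost every $z=(x,v)$ with $x\in C$,*
$$\|P_t(z,\cdot)-\mu^C_{S(x)+t}\|\to0\qquad(t\to\infty).$$

For Theorem 1 we give each sphere its own column, and then its own row, along which it can circulate freely. For Theorem 2 there are too few columns for this, so we let spheres share them.

### B. Proof of Theorem 1

Put $w=L/N$, $\delta=(w-d)/2$ and $r=w-\delta>d$. Call a move *safe* if, throughout it, every periodic image of another sphere that is strictly ahead of the active one is at distance at least $r$ from it. A safe move has no hard collision. Its lifting rate is at most $\Lambda=N\sup_{s\ge r}|u'(s)|<\infty$.

Suppose the first refreshment occurs at a time $t_0\in(0,L)$. Whatever the configuration is then, we prescribe the following moves, each begun by a refreshment.

**(i) Separating the columns.** List the abscissae of all periodic images as a nondecreasing sequence $(a_k)_{k\in\mathbb Z}$ with $a_{k+N}=a_k+L$. The sequence $a_k-kw$ is $N$-periodic. Shift the index so that it is maximal at $k=N$, and label the spheres accordingly for this step only. Then
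$$a_N-L\le a_k\le a_k^*:=a_N-(N-k)w\qquad(1\le k\le N).$$

For $k=N-1,\dots,1$ in turn, move sphere $k$ rightwards to any abscissa in $(a_k^*,a_k^*+\delta)$. This takes a time less than $L$. Every image strictly ahead of it has abscissa at least $a_{k+1}^*=a_k^*+w$, so the move is safe. Afterwards the abscissae are pairwise at least $r$ apart.

**(ii) Separating the rows.** Return to the original labels. For $i=1,\dots,N$, move sphere $i$ upwards, for a time less than $L$, to any ordinate in $(iw,iw+\delta)$. These moves are safe because the abscissae are $r$ apart. Afterwards the ordinates are pairwise at least $r$ apart.

**(iii) Moving along the rows.** Every horizontal move is now safe. Move each of the spheres $1,\dots,N-1$ rightwards for any time in $(0,L)$. Less than $(3N-1)L$ has elapsed in total. Move sphere $N$ rightwards until time $T$.

**(iv) Minorisation.** Let $\nu_s$ be the law under which:

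* $a_1,\dots,a_{N-1}$ are uniform on the circle and each $b_i$ is uniform on $(iw,iw+\delta)$, all independently;
* $a_N$ is determined by $S=s$, and the velocity is $((1,0),N)$.

Our schedule has $3N-1$ refreshments with prescribed outcomes. Their times have density $(\lambda_r/2N)^{3N-1}e^{-\lambda_rT}$. Given these, the probability of no lifting after $t_0$ is at least $e^{-\Lambda T}$.

The final coordinates other than $a_N$ are translates of the free durations in (ii) and (iii), and $a_N$ is fixed by (1). Integrating over those durations gives $\delta^NL^{N-1}\nu_{S(x)+T}$, whatever happened earlier. Integrating over $t_0$ and the durations in (i) gives a further factor $L\delta^{N-1}$. Thus, for every state $z=(x,v)$,
$$P_T(z,\cdot)\ge c\,\nu_{S(x)+T},\qquad c=\Big(\frac{\lambda_r}{2N}\Big)^{3N-1}L^N\delta^{2N-1}e^{-(\lambda_r+\Lambda)T}.$$

**(v) Conclusion.** This lower bound is the same for all states of a slice. So $P_T$ maps two laws on a common slice to two laws on a common slice, and multiplies their distance by at most $1-c$. Iterating from the point mass at $z$ and from $\mu_{S(x)}$, and using Lemma 1, gives (4).

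Averaging (4) over one period gives (5), which implies uniqueness of the invariant law. Being unique, $\mu$ is ergodic, and Birkhoff's theorem gives convergence of time averages from $\mu$-almost every state. The probability $p(z)$ of this convergence satisfies $P_tp=p$. Hence (5) gives $p(z)=\mu(p)=1$ for every $z$. ∎

### C. Proof of Theorem 2

Rescale so that $d=1$. Condition (3) gives $N<L^2/(6\sqrt3)$, so $L>3$. Let $K\ge3$ be the largest integer below $L$, and now put $w=L/K\in(1,4/3]$. Note that $N\le K^2-K$.

For $x\in\Omega$ and $i\ne j$, write $i\sim j$ if $|b_i-b_j|\le1$. In that case let $g_{ij}\in(0,L)$ represent $a_j-a_i$. Call $x$ *loose* if every cycle $i_1\sim\dots\sim i_n\sim i_1$ of distinct spheres satisfies
$$g_{i_1i_2}+\dots+g_{i_ni_1}\ge nw.\tag{7}$$
The left side is a positive multiple of $L=Kw$, so (7) is automatic for $n\le K$. A configuration with all distances above $2$ is loose, since then $g_{ij}>\sqrt3>w$.

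**(i) Reaching a grid.** Let $x$ be loose. Give the edge from $i$ to $j$ the weight $g_{ij}-w$. Let $t_i$ be the least weight of a walk starting at $i$, the empty walk included. It is finite by (7), and
$$g_{ij}+t_j-t_i\ge w\qquad(i\sim j).$$
These inequalities survive rounding each $a_i+t_i$ down to a multiple of $w$.

Move the abscissae linearly to the rounded values. Each $g_{ij}$ exceeds the contact value $(1-|b_i-b_j|^2)^{1/2}$ at both ends of this motion, hence throughout. So the path stays in $\Omega$.

The spheres now lie in columns spaced $w>1$ apart, with at most $K$ in each. With the axes exchanged, this configuration is loose. Repeating the argument brings all spheres to the grid $(w\mathbb Z/L\mathbb Z)^2$.

**(ii) Connecting grid configurations.** A whole row or column of the grid can be slid cyclically within $\Omega$. The commutator of a row shift and a column shift is a 3-cycle on a site, a horizontal neighbour and a vertical neighbour. The supports of these 3-cycles connect the grid, so they generate its alternating group.

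At least two sites are empty, so this group acts transitively on labelled grid configurations. All loose configurations therefore lie in one component $C$.

**(iii) The mass of $C$.** Under $\pi$, given all the other spheres, a sphere is uniform on a set of area at least $L^2-3.142N>7.25N$. Any $n$ specified spheres thus have joint density at most $(7.25N)^{-n}$.

There are at most $N^n/n$ cycles of $n$ labels. For each, the positions violating (7) have volume at most $L^2\,2^{n-1}(nw)^{n-1}/(n-1)!$. Here the three factors account for the first sphere, the other ordinates and the first $n-1$ gaps. Using $n^n/n!\le e^n$, $nw>L$ and $2e/7.25<3/4$, we get
$$1-\pi(C)\le\sum_{n>K}\frac{L^2}{2nw}\,\frac{n^n}{n!}\Big(\frac{2w}{7.25}\Big)^n\le\frac L2\sum_{n>K}\Big(\frac{3w}4\Big)^n.$$
If $L>15$, then $w\le16/15$, and (6) follows because $K+1\ge L$. If $3<L\le15$, the right side of (6) is negative.

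**(iv) Connected slices.** Fix $s$ and let $D=C\cap\{S=s\}$. Join two points of $D$ by a path $\eta$ in $C$, passing through a grid configuration in which some sphere is alone in its row. By sending that sphere around its row, in either direction, we can make the winding number of $S\circ\eta$ zero.

Then $S\circ\eta-s$ has a continuous real lift $\theta$ vanishing at both ends. The path $\eta-\theta\xi$ joins the two points within $D$. So $D$ is connected.

**(v) Convergence.** Let $Q$ be the kernel of the chain $(X_n-n\xi,V_n)_{n\in\mathbb N}$. By Lemma 1 it preserves $m=\mu_s^C$.

Fix $x\in D$ and $v,v'\in\mathcal V$. Choose a finite schedule of velocities on $[0,1]$ that starts with $v$, ends with $v'$, and spends total time $1/2N$ in each velocity. If the velocities alternate finely enough, $X_t-t\xi$ stays in a small ball of $\Omega$ around $x$ and ends at $x$. No collision occurs, even after small changes of the starting point and of the switching times.

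Under Poisson refreshment, the switching times have a positive constant density. The displacement $X_1-\xi-X_0$ is an affine function of them, of full rank in the hyperplane of zero coordinate sum. Hence $x$ has an open neighbourhood $B$ in $D$ such that, for some $c_B>0$,
$$Q(z,\cdot)\ge c_B\,m\big(\cdot\cap(B\times\mathcal V)\big)\qquad(z\in B\times\mathcal V).$$

Chaining overlapping neighbourhoods in the connected set $D$ gives $Q^n(z,A)>0$ for all large $n$, whenever $z\in D\times\mathcal V$ and $m(A)>0$. So $Q$, restricted to an absorbing set of full measure, is $m$-irreducible and aperiodic.

We use the following standard result [10, Theorem 4]: an irreducible aperiodic chain on a countably generated space, with invariant probability $m$, converges to $m$ in total variation from $m$-almost every state. This proves the claim at integer times, on every slice. Lemma 1 and the contraction of total variation extend it to all times. ∎

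### D. Towards ergodicity at positive density

If $\Omega$ is connected, then $C=\Omega$ in Theorem 2. Otherwise $\mu^C$ is a second invariant law, and even time averages fail to converge to $\mu$. The main remaining question is therefore whether (3) forces $\Omega$ to be connected.

Step (iv) of the proof of [4, Lemma 1] does not settle this. It asserts that, along one of the two axes, the coordinates of a cluster leave a gap of at least $4d/\sqrt3$. Take
$$d=1,\qquad L=18,\qquad N=24,\qquad x_k=(3k/4,\,3k/4).$$
Condition (3) holds, since $72\le8\cdot10$. Consecutive spheres are $3\sqrt2/4\approx1.06$ apart and form a single cluster. Yet every gap along either axis equals $3/4$. The first move prescribed in that step has length $1/6$, and it would bring two centres to distance $\sqrt{130}/12<1$.

This example refutes the step, but not connectivity itself. Connectivity at positive density is posed as a question for bounded regions in [9, Section 6], and conjectured for the periodic box at large $N$ in [11]. We neither prove nor disprove it under (3).
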